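# Identifiable Factorization of World Models from Lossy Sensors at Unknown Frame Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2023) sort the latent variables of a world model into four categories, according to their relations with actions and rewards. Their identifiability analysis needs an invertible map from latent variables to observed signals, and one causal step per frame. We show that neither is necessary when the latent variables take finitely many values. With at least seven actions, almost every choice of mechanisms is identifiable from *every* sensor that is not blind to the reward-irrelevant variables, even a single deterministic bit. The input-output law determines each latent variable, its category, its mechanism and the unknown number of causal steps between frames. Actions and nonconstant rewards alone determine the two reward-relevant categories. Causal coupling between the variables is essential: the conclusion fails for unfactored models and for independent latent processes. We also obtain stable recovery at the parametric rate.

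## 1 Introduction

A driver cannot see the grip of the road, and glances at the mirror only occasionally. An agent in reinforcement learning (RL) is in the same position. Different states of the world produce identical signals, and the world moves on between observations.

World models explain such signals through latent states. IFactor [1] divides these states into four categories, by whether actions affect them directly and whether they affect rewards. Unlike earlier factorizations with independent processes [2, 3], it lets the categories drive one another. Its identifiability analysis has two premises. First, the observed signals are an invertible function of the latent variables. This is doubtful even in Cartpole, where an image shows no velocities. Second, there are no instantaneous effects. Its authors single out this premise as their basic limitation, because it fails when frames are slower than the causal process.

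This leaves two questions. 1) Can the four categories be identified when distinct states emit exactly the same signal? 2) Can they be identified when an unknown number of causal steps separates consecutive frames?

In this paper, we answer both questions affirmatively for finite-valued latent variables with generic mechanisms. Genericity concerns the dynamics only. The sensor is unknown and arbitrary, subject to a condition that is also necessary, so whole variables may have no direct effect on anything observed. The key is the split between controllable and uncontrollable variables. Each state leaves a signature in the law of the next uncontrollable variables, and no action can change it. We show that these signatures determine the hidden states.

## 2 Four Categories of Latent Variables under Partial Observation

The state $s=(s_i)$ consists of finitely many variables with finite alphabets $S_i$, where $|S_i|\ge2$. Let $S=\prod_iS_i$ and $n=|S|$. The actions are $1,\dots,A$. Following [1], every variable has one of four types, and $s^r$ collects the variables of Types 1 and 2.

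- Type 1 (controllable, reward-relevant) has mechanism $p_i(s_i'\mid s^r,a)$.
- Type 2 (uncontrollable, reward-relevant) has mechanism $p_i(s_i'\mid s^r)$.
- Type 3 (controllable, reward-irrelevant) has mechanism $p_i(s_i'\mid s,a)$.
- Type 4 (uncontrollable, reward-irrelevant) has mechanism $p_i(s_i'\mid s)$.

Each type occurs at least once. One variable per type gives the graph of [1]. Several variables per type give a product of categorical distributions, as in discrete world models [4]. One causal step has transition matrix

$$T_a(s,s')=\prod_i p_i(s_i'\mid s,a).\tag{1}$$

The initial state has law $\mu$. At frame $t$ the agent chooses $a_t$ and receives $y_t=(o_t,r_t)\sim O(\cdot\mid s_t,a_t)$. We call $O$ the *sensor*. Its output space is any measurable space, and its reward marginal depends only on $(s^r_t,a_t)$. The state then takes $k\ge1$ causal steps under $a_t$. A *world model* $M$ consists of the mechanisms, $O$, $\mu$ and the *frame skip* $k$.

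With $B_{a,E}=\operatorname{diag}(O(E\mid\cdot,a))\,T_a^k$, the *input-output law* is

$$\Pr(y_0\in E_0,\dots,y_j\in E_j\mid a_0,\dots,a_j)=\mu B_{a_0,E_0}\cdots B_{a_j,E_j}\mathbf 1.\tag{2}$$

For $k>1$, the rows of $T_a^k$ generally do not factorize, and actions affect all four types within one frame.

Two obstacles show what a positive result must use. The first concerns causal coupling.

**Proposition 1.** *Consider a model of the form (1), with any dependency graph and with positive transition and initial probabilities. Suppose that some variable has itself as its only child, and that the sensor never distinguishes two particular values of it. Then infinitely many models with the same graph and different transition matrices have the same input-output law.*

This covers an unfactored model, regarded as a single variable, and models made of independent processes. The second obstacle concerns actions.

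**Proposition 2.** *Let $A=1$. Suppose that the system starts at a state $s^*$ and that the sensor reports only whether the state equals $s^*$. Then almost every choice of mechanisms shares its input-output law with infinitely many others.*

## 3 Identifiability Theory

**Definition 1 (Relabeling).** A *relabeling* renames the values of each variable and permutes variables of the same type and alphabet size. It acts on the mechanisms, sensor and initial law, and leaves the frame skip unchanged.

Identifiability up to relabeling implies blockwise identifiability of the four categories. It also identifies the variables inside each block.

**Notations.** The sensor *distinguishes* $s$ and $s'$ if $O(\cdot\mid s,a)\ne O(\cdot\mid s',a)$ for some $a$. The *reduced model* keeps only $s^r$, its mechanisms and initial law, the rewards, and $k$.

**Theorem 1.** *Fix the variables, their types and alphabets, and the actions. There is a Lebesgue-null set $\mathcal E$ of mechanisms with the following property. Let $M$ be a world model with any sensor, initial law and frame skip, and assume:*

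- *A1. There are at least seven actions.*
- *A2. The mechanisms of $M$ lie outside $\mathcal E$.*

*Let $\tilde M$ be any world model on the same variables, with any mechanisms, sensor, initial law and frame skip.*

*(a) If the sensor of $M$ distinguishes at least one pair of states with the same $s^r$, and $\tilde M$ has the same input-output law, then $\tilde M$ is a relabeling of $M$.*

*(b) If the reward of $M$ distinguishes at least one pair of values of $s^r$, and $\tilde M$ has the same law of rewards given actions, then the reduced model of $\tilde M$ is a relabeling of that of $M$.*

*In both cases, agreement on the first $2n-1$ frames suffices.*

The sensor conditions are necessary. If the condition in (a) fails, the mechanisms of Types 3 and 4 have no effect on (2). If the condition in (b) fails, no mechanism affects the rewards. Under A1 and A2, the theorem therefore characterizes exactly which sensors identify the model.

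The set $\mathcal E$ does not depend on the sensor, and the competitor $\tilde M$ need not be generic. The bound in A1 does not grow with the number of variables or states.

The proof, in Appendix A.3, starts from the classical fact that a minimal realization of (2) is unique up to a linear change of basis. Such a change can replace states by signed mixtures of states, which causes the ambiguity in Proposition 1. We show that six actions leave only finitely many bases compatible with the factorization. A seventh generic action eliminates each of them unless it is compatible with *every* controllable mechanism. Changing a controllable mechanism at one state changes the transition matrix by rank one. In the competitor, that change can affect only one state, because different states have different uncontrollable signatures. Hence the change of basis is a permutation. A separate resolvent argument recovers the one-step dynamics from their unknown power.

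## 4 World Model Estimation

Let the output alphabet be finite. Write $D(\tilde M,M)$ for the largest difference between the probabilities (2) over at most $2n-1$ frames. Write $\|\tilde M-M\|$ for the largest difference between corresponding entries of the mechanisms, sensors and initial laws.

**Corollary 1.** *Let $M$ satisfy A1, A2 and the sensor condition in (a). There is a constant $C_M$ such that every $\tilde M$ with the same variables, output alphabet and frame skip has a relabeling $\tilde M'$ with*

$$\|\tilde M'-M\|\le C_M\,D(\tilde M,M).$$

Suppose that we collect $N$ independent episodes of $2n-1$ frames with uniformly random actions. The empirical version of (2) has error $O_P(N^{-1/2})$. By the triangle inequality and Corollary 1, the closest model to it recovers all four categories at that rate. We make no claim that $C_M$ is small or that this fit is computationally efficient.

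## 5 Related Work

**Identifiable world models.** The four categories and their graph come from [1]. Temporal identifiability results usually assume invertible observations [5], as does recent work on controlled linear Gaussian dynamics [6]. CaRiNG [7] instead requires the state to be recoverable from a window of observations. Cao et al. [8] consider non-invertible observations, with the goal of separating the task state from noise. In Theorem 1, the current state may remain uncertain given the entire history.

**Hidden Markov models.** Generic identifiability is classical when the emission probabilities are also generic [9, 10]. Spectral methods for partially observed control assume a full-rank emission matrix [11]. Both exclude states with identical emissions, and hence variables that the sensor does not measure. The ambiguity caused by such states is well known [12, 13, 14]. Proposition 1 is an instance of it, and the change-of-basis argument in Step 1 of our proof is standard [13]. Hu and Shum [15] identify unobserved state variables in dynamic models under injectivity and spectral conditions on the observed component.

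**Subsampling and algebraic identifiability.** Gong et al. [16] recover linear non-Gaussian dynamics from subsampled, fully observed data. Passing from finitely many solutions to one by adding a generic measurement is a familiar device in algebraic identifiability. The new ingredients here are the rigidity of the factorization with a fixed number of actions, and the use of uncontrollable variables to determine both the states and the time step.

## 6 Conclusion

For finite latent alphabets and generic mechanisms, the four-category factorization is identifiable from every informative sensor at every frame skip. The causal coupling that makes IFactor more general than independent-process models also makes this possible.

The result has limits. It assumes known alphabets and does not cover continuous states. Mechanisms with additional exact sparsity may lie in $\mathcal E$. It allows the instantaneous dependence produced by subsampling, but no instantaneous edges within a causal step. Finally, one action is insufficient and seven suffice, and we have not determined the exact threshold.

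## A Theoretical Proofs

### A.1 Proof of Proposition 1

Let $i$ be the variable and $x,x'$ the two values. Let $J_\varepsilon$ be the stochastic matrix on $S_i$ that moves $x$ to $x'$ with probability $\varepsilon$ and otherwise does nothing. Put $U=J_\varepsilon\otimes I$. It commutes with every $\operatorname{diag}(O(E\mid\cdot,a))$.

No other mechanism depends on $s_i$. Hence $U^{-1}T_aU$ is obtained by replacing each matrix $p_i(\cdot\mid\cdot,s_{-i},a)$ by its conjugate under $J_\varepsilon$. For small $\varepsilon$, these are positive stochastic matrices. With initial law $\mu U$, the probabilities (2) are unchanged. If $\pi$ is the stationary law of $T_a$, the new stationary law is $\pi U$, which is different for each $\varepsilon$. ∎

### A.2 Proof of Proposition 2

The output is a renewal process, determined by the numbers $T_1^{kj}(s^*,s^*)$, $j\ge0$. These satisfy a linear recurrence of order $n$. Two such sequences coincide if their first $2n$ terms do.

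The mechanisms have more than $2n$ free parameters, since Types 3 and 4 each contribute at least $n$. The first $2n$ terms form a polynomial map of these parameters, which has locally constant rank at almost every point. By the constant rank theorem, its fiber through such a point has positive dimension. ∎

### A.3 Proof of Theorem 1

After some preparation, the proof has four steps.

1. In Step 1, we show that the two models differ by a linear change of basis.
2. In Step 2, we show that six actions leave finitely many candidates.
3. In Step 3, we recover the frame skip and the one-step transition.
4. In Step 4, we use the seventh action to eliminate all candidates except relabelings.

#### Preparation

Fix the frame skips $k$ and $\tilde k$ of the two models. At the end, we take the countable union of the resulting null sets.

Write the mechanisms as $(\alpha,\beta_1,\dots,\beta_A)$. Here $\alpha$ lists the uncontrollable mechanisms and $\beta_a$ the controllable mechanisms under action $a$, so $T_a=T_{\alpha,\beta_a}$. We allow arbitrary real arrays whose rows sum to one, so the parameter space is affine.

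A property is *generic* if it holds outside a proper algebraic subset. A maximal-rank condition on a matrix with polynomial entries is generic once it holds at one point. The exceptional sets below are semialgebraic, so Fubini's theorem applies. We use three standard facts [17, Chapter 2]: discrete semialgebraic sets are finite, semialgebraic maps do not increase dimension, and locally injective ones preserve it.

We work at two *levels*, the full model and the reduced model. We prove (a). The same proof, using only the reduced level and taking rewards as outputs, gives (b).

Functions on states are complex column vectors, and measures are row vectors. Let $e_s$ be the indicator of $s$, and let $\mathcal R$ be the space of functions of $s^r$. At each level, fix a subspace $\mathcal V_0$ and two variables $c,u$:

| Level | $\mathcal V_0$ | $c$ | $u$ |
|---|---|---|---|
| reduced | constants | Type 1 | Type 2 |
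| full | $\mathcal R$ | Type 3 | Type 4 |

Both $c$ and $u$ have all variables of their level as parents, and every transition matrix preserves $\mathcal V_0$.

Write a state of the level as $s=(s_c,w)$ with $w\in W$. Row $s$ of a transition matrix $T$ is $p_c(\cdot\mid s)\otimes q_s$, where $q_s$ is the law of the next $w$. Let $\mathcal N\supset\mathcal V_0$ be the space of functions that do not depend on $s_c$. Adding a zero-sum vector $d$ to $p_c(\cdot\mid s)$ changes $T$ into

$$T+e_s\,(d\otimes q_s).\tag{3}$$

Call $T$ *regular* if the following hold at both levels.

- **R1.** Its eigenvalues are nonzero and have pairwise distinct $k\tilde k$-th powers. No left eigenvector has a zero entry.
- **R2.** For each $x\in S_c$, the vectors $\{q_{(x,w)}\}_{w\in W}$ form a basis of $\mathbb R^W$.
- **R3.** If $h\in\mathcal N$ and $Th\in\mathcal N$, then $h\in\mathcal V_0$.
- **R4.** The vectors $p_u(\cdot\mid s)$ are distinct for distinct $s$.
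- **R5.** A permutation of states that keeps every row of $T$ a product vector must be a *coordinate map*: it permutes the variables and renames their values.

**Lemma 1.** *Regularity is generic.*

*Proof.* Given a simple spectrum, the last part of R1 says that $\det[e_s,Te_s,T^2e_s,\dots]\ne0$ for all $s$. R3 says that the map $\mathcal N\to\mathbb C^S/\mathcal N$ induced by $T$ has the smallest possible kernel. Thus R1–R4 are complements of algebraic conditions, and one example of each suffices.

For R1, take independent chains, $T=\bigotimes_iL_i^{-1}\Lambda_iL_i$. Here $L_i$ is invertible, has no zero entry, and has row sums $1,0,\dots,0$. The matrix $\Lambda_i$ is diagonal with first entry 1, and its other entries are primes, distinct across all variables.

For R2, let all variables other than $c$ stay fixed. For R3, let the variables on which $\mathcal V_0$ depends stay fixed. Let the remaining variables in $w$ stay fixed for one value of $s_c$, and reset to constants for its other values. R4 is immediate.

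For R5, being a product vector is an algebraic condition, and there are finitely many permutations. Call two states adjacent if they differ in exactly one variable. The automorphisms of this graph are the coordinate maps [18, Chapter 6]. Any other permutation sends some adjacent pair to a non-adjacent pair. The uniform law on the first pair is a product, and its image is not. Take all rows of $T$ equal to this law. ∎

By R2, the rows $d\otimes q_s$ in (3) span the annihilator of $\mathcal N$. From now on, assume that every $T_a$ is regular.

#### Step 1: the two models differ by a change of basis

We first show that, for generic $\beta_2$, the only subspaces invariant under both $T_1$ and $T_2$ are

$$0,\qquad \mathbb C\mathbf 1,\qquad \mathcal R,\qquad \mathbb C^S.\tag{4}$$

It suffices to show, at each level, that a proper common invariant subspace lies in $\mathcal V_0$. By R1, $T_1$ has finitely many invariant subspaces. Let $\mathcal W$ be a proper one that is not contained in $\mathcal V_0$.

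By R3, $\mathcal W\not\subset\mathcal N$, so $(d\otimes q_s)f\ne0$ for some $f\in\mathcal W$, $s$ and $d$. Some left eigenvector annihilates $\mathcal W$, so $e_s\notin\mathcal W$ by R1. Hence the perturbation (3) of $T_1$ does not preserve $\mathcal W$. Preserving $\mathcal W$ is therefore a nontrivial polynomial condition on $\beta_2$. This proves (4). By R1, $T_a$ is a polynomial in $T_a^k$, so (4) also holds for $T_1^k,T_2^k$.

Write $B_\omega$ for the product of the matrices $B_{a,E}$ along a word $\omega$. The matrices $T_a^k$ are among the $B_{a,E}$.

- The span of the columns $B_\omega\mathbf 1$ is invariant. By the sensor condition it is not contained in $\mathcal R$, so it is $\mathbb C^S$.
- The common kernel of the rows $\mu B_\omega$ is invariant. It does not contain $\mathbf 1$, so it is zero.

Both spans grow strictly with word length until they stabilize, so words of length at most $n-1$ suffice.

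Choose $n$ such rows and $n$ such columns, including those of the empty word, that form invertible matrices $P$ and $Q$. Define $\tilde P,\tilde Q$ from the same words in $\tilde M$. Equality of (2) on $2n-1$ frames gives

$$PQ=\tilde P\tilde Q,\qquad PB_{a,E}Q=\tilde P\tilde B_{a,E}\tilde Q.$$

Hence $U=Q\tilde Q^{-1}=P^{-1}\tilde P$ satisfies

$$U\mathbf 1=\mathbf 1,\quad \tilde\mu=\mu U,\quad B_{a,E}=U\tilde B_{a,E}U^{-1},\quad T_a^k=U\tilde T_a^{\tilde k}U^{-1}.\tag{5}$$

The last identity makes $U\mathcal R$ invariant under $T_1^k$ and $T_2^k$. By (4), $U\mathcal R=\mathcal R$.

#### Step 2: six actions leave finitely many candidates

Let $\Theta$ be the space of parameters $\theta=(\alpha,\beta_1,\dots,\beta_6)$. A dot denotes differentiation in a direction $\dot\theta$.

**Lemma 2.** *For generic $\theta$, the linear system*

$$\dot T_a+ZT_a-T_aZ=0\quad(a\le6),\qquad Z\mathbf 1=0\tag{6}$$

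*has only the solution $\dot\theta=0$, $Z=0$.*

*Proof.* One example suffices. Take all mechanisms except $p_c$ from a regular matrix, and use them for all six actions. Set

$$p_a(s):=p_c(\cdot\mid s,a)=p+\gamma_a(s)\,d_s.$$

Here $p$ is a fixed probability vector, $\gamma(s)\in\mathbb R^6$, and $d_s$ lies in the space $\mathbb R_0^{S_c}$ of zero-sum vectors. Let $\Gamma_s\subset\mathbb R^6$ be spanned by the all-ones vector, $\gamma(s)$, and the entrywise square of $\gamma(s)$.

We choose $\gamma$ and $d$ so that, for every $s$, the space $\Gamma_s$ has dimension three and the tensors

$$\gamma(t)\otimes d_t\otimes q_t\quad(t\ne s)\quad\text{are independent in }(\mathbb R^6/\Gamma_s)\otimes\mathbb R_0^{S_c}\otimes(\mathbb R^W/\mathbb Rq_s).\tag{7}$$

These are maximal-rank conditions, so it is enough to satisfy them for one $s$ at a time.

Fix $s$ and any $\gamma(s)$ with $\dim\Gamma_s=3$. Consider the vectors $q_t$, $t\neq s$, modulo $q_s$. They are nonzero by R4, since every $q_t$ sums to one. By R2, those with $t_c=s_c$ are independent. For each other value of $t_c$, they are $|W|$ nonzero vectors spanning a space of dimension $|W|-1$, so they split into two independent sets. Altogether, they split into

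$$2|S_c|-1\le3(|S_c|-1)$$

independent sets. Assign to each set a different pair of basis vectors of $\mathbb R^6/\Gamma_s$ and $\mathbb R_0^{S_c}$. Use that pair as $(\gamma(t),d_t)$ for all its members. This gives (7).

Now row $s$ of (6) reads

$$\dot p_a(s)\otimes q_s+p_a(s)\otimes\dot q_{a,s}+\sum_tZ_{st}\,p_a(t)\otimes q_t-(p_a(s)\otimes q_s)Z=0.\tag{8}$$

Summing over the $c$-coordinate shows that $\dot q_{a,s}$ is an affine function of $\gamma_a(s)$, with coefficients independent of $a$. The second and fourth terms of (8) are thus polynomials of degree at most two in $\gamma_a(s)$.

Stack the six equations and pass to the quotient in (7). The first, second and fourth terms vanish, and what remains is

$$\sum_{t\ne s}Z_{st}\,\gamma(t)\otimes d_t\otimes q_t=0.$$

Thus $Z$ is diagonal, and $Z\mathbf 1=0$ gives $Z=0$. Then $\dot T_a=0$, and taking marginals gives $\dot\theta=0$. ∎

Let $\Theta^\circ$ be the generic set on which Lemma 2 holds and all six matrices are regular. Let $G$ be the group of real invertible matrices fixing $\mathbf 1$. For $m\in\{k,\tilde k\}$, define

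$$\Psi_m(\theta,U)=(UT_a^mU^{-1})_{a\le6}.$$

The derivative of $T\mapsto T^m$ is $\mathcal D_T(X)=\sum_{j=0}^{m-1}T^jXT^{m-1-j}$. If $T$ has eigenvalues $\lambda_i$, then $\mathcal D_T$ has eigenvalues $m\lambda_i^{m-1}$ and $(\lambda_i^m-\lambda_j^m)/(\lambda_i-\lambda_j)$. It is therefore invertible under R1.

The derivative of $\Psi_m$ in direction $(\dot\theta,UZ)$ has components

$$U\,\mathcal D_{T_a}(\dot T_a+ZT_a-T_aZ)\,U^{-1}.$$

By Lemma 2, $\Psi_m$ is an immersion on $\Theta^\circ\times G$. Its fibers there are finite.

It remains to exclude competitors outside $\Theta^\circ$. The set $Y=\Psi_{\tilde k}((\Theta\setminus\Theta^\circ)\times G)$ has dimension less than $\dim\Theta+\dim G$ and is invariant under conjugation by $G$. Let $X=\{\theta\in\Theta^\circ:\Psi_k(\theta,I)\in Y\}$. Then $Y$ contains $\Psi_k(X\times G)$, which has dimension $\dim X+\dim G$. So $X$ is null.

Hence, for almost every $\theta$, only finitely many pairs $(\tilde\theta,U)$ satisfy $\Psi_{\tilde k}(\tilde\theta,U)=\Psi_k(\theta,I)$. We call them *candidates*. Each has $\tilde\theta\in\Theta^\circ$ and, by (4), $U\mathcal R=\mathcal R$.

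#### Step 3: recover the frame skip and the one-step transition

**Lemma 3.** *Fix $\alpha$ such that $T_{\alpha,\beta}$ is regular for generic $\beta$. Fix any $\tilde\alpha$, and any $U\in G$ with $U\mathcal R=\mathcal R$. For almost every $\beta$, the following holds for all $\tilde\beta$. If $R=UT_{\tilde\alpha,\tilde\beta}U^{-1}$ satisfies $R^{\tilde k}=T_{\alpha,\beta}^k$, then $\tilde k=k$ and $R=T_{\alpha,\beta}$.*

*Proof.* We treat the reduced level first and then the full level. In each case we may assume that $R=T_{\alpha,\beta}$ on $\mathcal V_0$. At the reduced level this says $R\mathbf 1=\mathbf 1$. At the full level it is the conclusion for the reduced level.

Let $\tilde f$ be a nonconstant function of $s_u$, and put $f=U\tilde f$. Then $f\notin\mathcal V_0$. Because $u$ is uncontrollable,

$$Rf=g\tag{9}$$

for a vector $g$ that does not depend on $\tilde\beta$.

Cover the regular values of $\beta$ by countably many small balls. On each, the eigenvalues $\lambda_j$ and spectral projections $\Pi_j$ of $T_{\alpha,\beta}$ are analytic. The matrix $R$ commutes with $T_{\alpha,\beta}^k$, which has simple spectrum. Therefore

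$$R=\sum_j\varphi_j(\lambda_j)\Pi_j,$$

where each $\varphi_j$ is one of the finitely many local holomorphic solutions of $\varphi(\lambda)^{\tilde k}=\lambda^k$.

For each choice of branches, (9) is an analytic equation in $\beta$. It holds either on a null set or on the whole ball. Consider a choice for which it holds on the whole ball. It then also holds for nearby complex $\beta$. Fix a matrix $T$ from the ball, and an index $j$ whose right eigenvector is not in $\mathcal V_0$. It suffices to prove that $k=\tilde k$ and $\varphi_j(\lambda)=\lambda$.

*(i) A resolvent identity.* By R3, this eigenvector is not in $\mathcal N$. Thus $\lambda-T$ is injective on $\mathcal N$ for $\lambda$ near $\lambda_j$, and the annihilator $K_\lambda$ of $(\lambda-T)\mathcal N$ varies continuously. The left eigenvector $\ell_j$ belongs to $K_{\lambda_j}$.

Take $(\lambda,\ell)$ near $(\lambda_j,\ell_j)$ with $\ell\in K_\lambda$. The row $\ell(\lambda-T)$ is small and annihilates $\mathcal N$. By R2, it equals $\sum_sd_s\otimes q_s$ for small zero-sum vectors $d_s$. By R1, the entries $\ell(s)$ are bounded away from zero.

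Add $d_s/\ell(s)$ to $p_c(\cdot\mid s)$ for every $s$. By (3), the resulting nearby matrix $T'$ satisfies $\ell T'=\lambda\ell$. Multiplying (9) for $T'$ by $\ell$ gives

$$\ell\,(\varphi_j(\lambda)f-g)=0.$$

These rows $\ell$ fill a nonempty open subset of $K_\lambda$. Hence, for $\lambda\ne\lambda_j$ near $\lambda_j$,

$$(\lambda-T)^{-1}(\varphi_j(\lambda)f-g)\in\mathcal N.\tag{10}$$

*(ii) The frame skip.* By R3, some row $\rho$ annihilating $\mathcal N$ has $\rho f\ne0$ or $\rho Tf\ne0$. By (10),

$$\varphi_j(\lambda)=\frac{\rho(\lambda-T)^{-1}g}{\rho(\lambda-T)^{-1}f}.$$

This is a rational function. At infinity, its numerator is $O(\lambda^{-1})$ and its denominator is $\rho f\,\lambda^{-1}+\rho Tf\,\lambda^{-2}+\cdots$. So it is $O(\lambda)$.

A rational solution of $\varphi^{\tilde k}=\lambda^k$ is a monomial of degree $k/\tilde k$, which must be a positive integer. Therefore $k=\tilde k$ and $\varphi_j(\lambda)=\zeta\lambda$ with $\zeta^k=1$.

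Put $b=\zeta Tf-g$. The vector in (10) equals $\zeta f+(\lambda-T)^{-1}b$. It is rational in $\lambda$, so (10) extends to large $\lambda$. Expanding at infinity gives $f,b,Tb\in\mathcal N$. By R3, $b\in\mathcal V_0$.

*(iii) The root of unity.* Let $\pi T=\pi$ and $\pi\mathbf 1=1$. Since $R\mathbf 1=\mathbf 1$, the branch at the eigenvalue 1 takes the value 1. So $\pi R=\pi$, and (9) gives $\pi g=\pi f$. Therefore

$$(\zeta-1)\,\pi f=\pi b.$$

Now vary only $p_c$. The vector $b$ is unchanged, because $f\in\mathcal N$. The restriction of $\pi$ to $\mathcal V_0$ is unchanged, because the restriction of $T$ is. If $\zeta\ne1$, it follows that $\pi f$ is unchanged as well.

The eigenvalue 1 is simple, so there is an $h$ with $h-Th=f-(\pi f)\mathbf 1$. Differentiating $\pi T=\pi$ in the direction (3) gives

$$0=\dot\pi f=\dot\pi(I-T)h=\pi(s)\,(d\otimes q_s)h.$$

This holds for all $s$ and $d$, so $h\in\mathcal N$ by R1 and R2. Then $Th=h-f+(\pi f)\mathbf 1\in\mathcal N$. R3 gives $h\in\mathcal V_0$, and hence $f\in\mathcal V_0$, a contradiction. Thus $\zeta=1$. ∎

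#### Step 4: only relabelings survive the seventh action

Fix $\theta$ satisfying the conclusions of Steps 1 and 2. Its finite list of candidates does not depend on $\beta_7$.

Fix a candidate $(\tilde\theta,U)$, and let $\tilde{\mathcal X}$ be the set of all matrices $T_{\tilde\alpha,\tilde\beta}$ as $\tilde\beta$ varies. This set is algebraic: each row must equal the product of its marginals, and the marginals must satisfy linear constraints.

By Lemma 3, outside a null set of $\beta_7$, the candidate can satisfy (5) for action 7 only if $\tilde k=k$ and

$$U^{-1}T_{\alpha,\beta_7}U\in\tilde{\mathcal X}.\tag{11}$$

Condition (11) is algebraic in $\beta_7$. After discarding another null set, we may assume that every surviving candidate satisfies it for *all* $\beta_7$.

Apply (11) to two matrices that differ as in (3), with $d\ne0$. The nonzero rank-one matrix

$$(U^{-1}e_s)\,\big((d\otimes q_s)U\big)$$

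is then a difference of two members of $\tilde{\mathcal X}$. Since $u$ is uncontrollable, row $t$ of such a difference has the form $z_t\otimes\tilde p_u(\cdot\mid t)$, where $z_t$ is indexed by the other variables.

Two nonzero rows of this form can be proportional only if their factors $\tilde p_u(\cdot\mid t)$ agree. By R4 for the candidate, exactly one row is nonzero. Thus every column $U^{-1}e_s$ has exactly one nonzero entry. Since $U$ is invertible and fixes $\mathbf 1$, it is a permutation matrix.

Taking $\beta_7=\beta_1$ in (11), R5 shows that $U$ is a coordinate map. It preserves reward relevance because $U\mathcal R=\mathcal R$. The uncontrollable mechanisms of the candidate stay fixed as $\beta_7$ varies, so they correspond to uncontrollable variables of $M$. Both models have equally many such variables. Hence $U$ preserves all four types and is a relabeling.

Relabel $\tilde M$ so that $U=I$. Then (11) gives $\tilde\alpha=\alpha$, and (5) gives $\tilde T_a^k=T_a^k$ for every action. Lemma 3, applied with $U=I$ and $\tilde\alpha=\alpha$, yields $\tilde T_a=T_a$ outside a null set of each $\beta_a$. Finally, $T_a$ is invertible, so (5) gives equality of the sensors and of the initial laws.

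Every set that we discarded was defined by the mechanisms alone. Their union over all $k,\tilde k$, for parts (a) and (b), is the required set $\mathcal E$. ∎

### A.4 Proof of Corollary 1

First let $\tilde M$ be close to $M$, and put $\varepsilon=D(\tilde M,M)$. Use the matrices of Step 1. Then $U=Q\tilde Q^{-1}\in G$ is close to $I$, and

$$\tilde Q^{-1}\tilde B_{a,E}\tilde Q=(\tilde P\tilde Q)^{-1}(\tilde P\tilde B_{a,E}\tilde Q)=Q^{-1}B_{a,E}Q+O(\varepsilon).$$

Therefore $\Psi_k(\tilde\theta,U)=\Psi_k(\theta,I)+O(\varepsilon)$. An immersion is locally bi-Lipschitz, so $U=I+O(\varepsilon)$. It follows that $\tilde B_{a,E}=B_{a,E}+O(\varepsilon)$ for all $a$ and $E$.

The $k$-th power map is locally invertible at each $T_a$, so $\tilde T_a=T_a+O(\varepsilon)$. The same bound follows for the mechanisms and the sensor. It follows for the initial law from $\tilde\mu\tilde Q=\mu Q+O(\varepsilon)$.

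This proves the inequality in a neighborhood of each of the finitely many relabelings of $M$. The remaining models form a compact set. On it, $D(\cdot,M)$ is continuous and, by Theorem 1, positive. Enlarging $C_M$ completes the proof. ∎
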